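# Barcodes in the scaling limit of degree-Čech and degree-Rips bifiltrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the whole degree-Čech and degree-Rips persistence module of a large sample, with radius and degree on logarithmic axes. Fix a compactly supported distribution that is tame in the sense of o-minimal geometry. We prove that the rescaled module converges almost surely, in the interleaving distance on every bounded range of exponents, to a finite direct sum of interval modules supported on triangles. The limit therefore has a barcode. For a mixture of regular strata of different dimensions, this barcode is the persistent homology of the filtration by dimension. In particular, the Betti numbers of a manifold with any fixed proportion of uniform outliers can be read off from a large sample without choosing a parameter. For an arbitrary compactly supported distribution a limit need not exist, but every deterministic limit is a sum of triangles, up to interleaving distance zero.

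## 1 Introduction

*Topological inference* asks for the topology of an unknown space, given a finite sample. Following Niyogi, Smale and Weinberger [21], its theorems usually name a range of scales at which a complex built on the sample has the right topology. Outliers call for a second parameter, which discards points with few neighbors. The *degree-Čech* and *degree-Rips* bifiltrations [19, 8] record the outcome for all radii $r$ and all degree thresholds $k$ at once.

The hope behind these constructions is that good parameters need not be known in advance, because the signal should be whatever persists over a large region. Kerber and Razanaparany [18] recently supported this hope for a manifold with uniform outliers. They exhibit parameters at which the degree-Čech complex has the homotopy type of the manifold. These parameters depend on the reach, volume and dimension of the manifold and on the proportion of outliers, and the rest of the module is not described. A user who sees only the module still cannot tell which of its features is the signal.

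In one parameter, one would keep the long bars. In two parameters there is in general no barcode [10], and being nearly indecomposable is a generic property [6]. Alonso, Kerber and Skraba [2] proved that degree modules of Poisson samples fail to decompose into intervals with probability tending to one.

**Contribution.** We show that the barcode reappears at large scale. We fix a compactly supported distribution and view the module of an $n$-point sample in the coordinates $\log r/\log n$ and $\log k/\log n$.

- For every *tame* distribution, the module converges on bounded ranges of exponents to a finite direct sum of triangles (Theorem 1). This is our main result. It allows boundaries, crossings, cusps, strata of different dimensions, and densities that vanish or blow up.
- For mixtures of regular strata, the sides of the triangles give the dimensions and the multiplicities give the homology. For finite samples, the signal is a direct summand over an explicit region (Theorem 2).
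- Without any tameness, a deterministic limit can only be a sum of triangles, up to distance zero (Theorem 3).

For the first two classes, the limit can be recovered from the ordinary barcode of the single slice $k=1/r$ (Corollary 4).

**Related work.** Removing outliers by their degree was analyzed by Balakrishnan et al. [3]. Blumberg and Lesnick [8] and Blaser et al. [7] compare degree bifiltrations with the multicover bifiltration. The stability results of Rolle and Scoccola [23] show that degree-Rips converges to a bifiltration of the underlying measure, which Rolle [22] computes for an annulus. That limit is taken in the coordinates $(r,k/n)$, where everything studied here is compressed into the corner $(0,0)$. Our Lemma 5 combines the comparison of [8] with multiplicative bounds on ball counts in the spirit of [11], and we claim no novelty for the idea.

Reading homology from long bars on a logarithmic scale goes back, in one parameter, to Chazal and Oudot [13]. The proof of Theorem 2 carries their sandwich argument over to two parameters. Schweinhart [24] recovers dimension from sums of bar lengths, and Aamari and Berenfeld [1] estimate mixtures of manifolds by geometric methods. Semialgebraic multi-parameter modules are known to be constructible [4]. Homology theories indexed by exponents occur in singularity theory [17], for sets rather than measures or samples. We know of no predecessor of Theorems 1 and 3.

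## 2 Overview of our approach

**The point sample.** Let $\mu$ be a Borel probability measure on $\mathbb R^d$ with compact support. A *$\mu$-sample* $P$ consists of $n\ge2$ independent points whose laws average to $\mu$. Repeated points are counted with multiplicity. The measure stays fixed as $n$ grows, and almost sure statements hold for every coupling of the samples.

This covers i.i.d. samples. Rounding aside, it also covers the *$w$-samples* of [18]. These have $(1-w)n$ uniform points on a compact smooth $m$-manifold $M\subset[0,1]^d$ and $wn$ uniform points in the cube. We assume $0<w<1$ and $m<d$ when we refer to them.

**Degree complexes.** Balls are closed, and $X^r$ is the union of the $r$-balls centered in $X$. For $r>0$ and real $k\ge1$, let $P_{r,k}$ be the set of points of $P$ with at least $k$ points of $P$ within distance $2r$. The degree-Čech complex $C_{r,k}$ is the nerve of the $r$-balls around $P_{r,k}$. The degree-Rips complex $R_{r,k}$ is the clique complex of its 1-skeleton.

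We fix a field and a homological degree, and write $H$ for reduced singular homology, with $H(\emptyset)=0$. Throughout, $V(r,k)$ denotes either $H(C_{r,k})$ or $H(R_{r,k})$. All statements hold for both.

**Logarithmic coordinates.** Put $r=n^x$ and $k=n^{1-y}$, and define a module over $\mathbb R^2$ by
$$V_n(x,y)=V(n^x,n^{1-y})\quad\text{for }y\le1,\qquad V_n(x,y)=0\quad\text{for }y>1 .$$
For an order-convex set $R\subseteq\mathbb R^2$, we write $U|_R$ for the module that agrees with $U$ on $R$ and vanishes elsewhere. For $1\le A\le\infty$, let $d_A$ be the interleaving distance between the restrictions to $\{x\ge -A\}$. So $d_\infty$ is the usual interleaving distance.

In a $w$-sample, a point of $M$ has about $nr^m$ neighbors, and a distant outlier has about $nr^d$. The manifold should be visible for $k$ between these numbers, that is, for $m<y/|x|<d$. This suggests the following definition. A *barcode* $\mathcal B$ is a multiset of intervals $[\alpha,\beta)$ with $0\le\alpha<\beta\le\infty$. The *triangle* of such an interval is
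$$\{(x,y): x<0,\ 0<y\le 1,\ \alpha\le y/|x|<\beta\}.$$
Its corners are $(r,k)=(1,n)$, $(n^{-1/\alpha},1)$ and $(n^{-1/\beta},1)$. It is unbounded if $\alpha=0$. Let $T_{\mathcal B}$ be the direct sum of the interval modules of the triangles of $\mathcal B$.

**Tame distributions.** We call $\mu$ *tame* if, in some o-minimal structure on the real field [15], there are a definable set $S\subseteq[0,1]^N$ and a bounded definable map $g:S\to\mathbb R^d$ such that, for a constant $C\geq1$,
$$C^{-1}\operatorname{Vol}(g^{-1}(B))\le\mu(B)\le C\operatorname{Vol}(g^{-1}(B))\quad\text{for all Borel sets }B .$$
We call $\mu$ *subanalytic* if $S$ and $g$ can be chosen globally subanalytic [16], for instance semialgebraic. Examples of tame measures are:

- the image of the uniform measure on a cube under a polynomial map, or under a neural network with ReLU or sigmoid activations;
- a density bounded above and away from zero with respect to the $m$-dimensional volume of a bounded definable set of dimension $m$ (up to a null set, such a set is a finite union of graphs of bounded slope);
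- a finite mixture of measures that are tame in one structure.

**Theorem 1.** *Let $\mu$ be tame. There is a finite barcode $\mathcal B(\mu)$, the same for degree-Čech and degree-Rips, such that almost surely*
$$d_A\big(V_n,T_{\mathcal B(\mu)}\big)\to0\qquad\text{for every }A<\infty .$$
*If $\mu$ is subanalytic, then the finite endpoints of the bars are rational, and almost surely $d_\infty(V_n,T_{\mathcal B(\mu)})=O(\log\log n/\log n)$.*

The proof has three steps. First, we replace the sample by the sets of points whose $r$-ball has mass at least $t=k/n$. Second, we replace the mass by a definable function, at the cost of logarithmic factors. Third, the homology of a definable family changes only along finitely many curves in the $(r,t)$-plane. Near the origin these curves are increasing and do not cross. The regions between them are therefore totally ordered, and this order produces the barcode.

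Informally, $\mathcal B(\mu)$ is the persistence of $\alpha\mapsto\{z:\mu(B(z,r))\ge r^\alpha\}$ for infinitesimal $r$. It is not determined by pointwise dimensions. For example, map the uniform measure on $\{0<u<1,\ |s|<u\}$ by $(u,s)\mapsto(u,us)$. Every point of the support has local dimension $2$. Yet the heaviest $r$-balls, which sit near $(\sqrt r,0)$, have mass of order $r^{3/2}$. Two disjoint copies give a bar born at $3/2$ in degree zero.

**What the triangles mean.** Call $\mu$ *layered* if it is a sum $\mu_1+\dots+\mu_h$ of measures with supports $S_j$, and there are exponents $0\le m_1<\dots<m_h$ and constants $0<a_j\le b_j$ and $\tau>0$ such that for all $0<r\le\tau$:

1. $\mu_j(B(z,r))\le b_jr^{m_j}$ for all $z$, and $\mu_j(B(z,r))\ge a_jr^{m_j}$ for $z\in S_j$;
2. the inclusion of $X_j:=S_1\cup\dots\cup S_j$ into $X_j^r$ is a homotopy equivalence.

No definability is assumed. The second condition holds for small $\tau$ if the $X_j$ have positive reach or are semialgebraic.

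**Theorem 2.** *Let $\mu$ be layered, and let $\mathcal B(\mu)$ be the barcode of $H(X_1)\to\dots\to H(X_h)$, where $X_j$ enters at $m_j$.*

*(a) Almost surely, $d_\infty(V_n,T_{\mathcal B(\mu)})=O(\log\log n/\log n)$.*

*(b) Let $\delta\in(0,1)$, allow up to $\ell$ arbitrary points to be added to the sample, and put $K=2\ell+16\log(2n/\delta)$. Let $\Sigma_j$ be the set of all $(r,k)$ with $8r\le\tau$, $k\ge K$ and*
$$8n\sum_{i>j}b_i(8r)^{m_i}<k\le\frac n3\min_{i\le j}a_i(r/3)^{m_i}.$$
*With probability at least $1-\delta$, the restriction of $V$ to $\Sigma_1\cup\dots\cup\Sigma_h$ splits as $V^{\rm sig}\oplus V^{\rm noise}$. The first summand is $H(X_j)$ on $\Sigma_j$, with the maps induced by inclusion. Every element of $V^{\rm noise}(r,k)$ maps to zero in $V(9r,k)$.*

For a $w$-sample, $X_1=M$ and $X_2$ is the cube. So the limit consists of $\dim H(M)$ copies of the triangle of $[m,d)$, and nothing else. This holds for every $w\in(0,1)$. It remains true if $M$ has a boundary, or if the two densities are merely bounded above and away from zero.

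**Arbitrary distributions.** There is a second reason for the triangles, which needs no tameness. Replacing $n$ by a power of $n$ dilates the $(x,y)$-plane, so any limit is invariant under dilations. Two points on a ray through the origin are incomparable, so no structure map connects them. We show that the symmetry nevertheless forces the module to be constant along rays.

**Theorem 3.** *Let $\mu$ be any compactly supported probability measure. Suppose that $T$ is a non-random module with $d_A(V_n,T)\to0$ in probability for every $A<\infty$. Then there is a barcode $\mathcal B$, possibly infinite, with $d_A(T,T_{\mathcal B})=0$ for every $A<\infty$.*

**Reading off the barcode.** The line $y=1+x$, on which $k=1/r$, crosses every triangle.

**Corollary 4.** *Let $\mu$ be tame or layered, and consider the one-parameter module $r\mapsto V(r,1/r)$, cut off at $r=1$. In the coordinate $\log r/\log n$, its barcode converges almost surely in the bottleneck distance to*
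$$\Big\{\big[-\tfrac1{1+\alpha},-\tfrac1{1+\beta}\big):[\alpha,\beta)\in\mathcal B(\mu)\Big\}.$$
*If $\mu$ is subanalytic or layered, then almost surely for all large $n$, the bars matched with $\mathcal B(\mu)$ are exactly those whose ratio of death to birth radius exceeds $e^{\sqrt{\log n}}$.*

In particular $\mathcal B(\mu)$ is unique, so Theorems 1 and 2 agree where both apply. For a $w$-sample, the rule keeps $\dim H(M)$ bars. Each runs from $n^{-1/(m+1)+o(1)}$ to $n^{-1/(d+1)+o(1)}$. The rule uses no knowledge of $m$, $w$, the reach or the volume.

**Differences to Kerber and Razanaparany [18].** They determine the homotopy type of individual complexes, which we do not. An individual complex may carry spurious homology under our hypotheses. We determine the whole module up to short-lived features, and so we can tell the signal from the rest. For $w$-samples, the two neighbor counts that they separate become the two slanted sides of the triangle.

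**Outline of the rest of the paper.** Section 3 passes from the sample to the measure. Sections 4, 5 and 6 prove the three theorems, and Corollary 4 is proved at the end of Section 5.

## 3 From the sample to the measure

We write $p+\varepsilon$ for $p+(\varepsilon,\varepsilon)$. Two modules are *$\varepsilon$-interleaved on $R$* if interleaving maps are given whenever $p,p+\varepsilon\in R$, and they satisfy the usual identities inside $R$. We use two elementary facts.

**(I1)** If $R$ is order-convex and $U,U'$ are $\varepsilon$-interleaved on $R$, then $d_\infty(U|_R,U'|_R)\le\varepsilon$. Indeed, the maps can be extended by zero. In particular, restriction does not increase distances.

**(I2)** Suppose $U$ vanishes outside an axis-parallel half-plane, and $R$ is obtained by moving its boundary inwards by $\varepsilon$. Then $d_\infty(U,U|_R)\le\varepsilon$. One direction comes from the inclusion or the projection, and the other from the structure maps.

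Following [8], define
$$Y(r,t)=\{z\in\mathbb R^d:\mu(B(z,r))\ge t\}.$$
Let $W_n(x,y)=H(Y(n^x,n^{-y}))$ for $y\le1$, and let $W_n$ vanish for $y>1$.

**Lemma 5.** *Let $P$ be a $\mu$-sample with up to $\ell$ arbitrary points added, and let $K=2\ell+16\log(2n/\delta)$. With probability at least $1-\delta$, for all $r>0$ and $k\ge K$,*
$$Y(r/3,\,3k/n)\subseteq P_{r,k}^{\,r}\subseteq P_{r,k}^{\,2r}\subseteq Y(8r,\,k/(8n)).$$

The proof is in Appendix A. On a given vertex set, the Rips complex lies between the Čech complexes of radii $r$ and $2r$. The functorial nerve theorem [5] therefore gives natural maps
$$H(P_{r,k}^{\,r})\to V(r,k)\to H(P_{r,k}^{\,2r}).\tag{1}$$
Their composition is induced by inclusion. Moreover, for $r'\ge2r$ and $k'\le k$, the composition $V(r,k)\to H(P_{r,k}^{\,2r})\to H(P_{r',k'}^{\,r'})\to V(r',k')$ is the structure map of $V$.

For $r_0,t_0\in(0,1]$, let $\Omega^n$ be the set of $(x,y)$ with $n^x<r_0$, $n^{-y}<t_0$ and $y\le1$.

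**Lemma 6.** *(a) On the event of Lemma 5, $d_\infty(V_n,W_n)\le(\log 8+2\log K)/\log n$. For $\ell=0$, this distance is almost surely $O(\log\log n/\log n)$.*

*(b) For fixed $r_0,t_0$, restricting $W_n$ or any $T_{\mathcal B}$ to $\Omega^n$ changes it by $O(1/\log n)$ in $d_\infty$.*

*Proof.* (a) Lemma 5 and (1) give maps
$$V(r,k)\to H(Y(8r,k/(8n))),\qquad H(Y(r,k/n))\to V(8r,k/8)$$
whenever $k/8\ge K$. These form a $(\log8/\log n)$-interleaving on $\{k\ge K\}$. By (I2), restricting either module to this half-plane costs at most $\log K/\log n$. For the last claim, take $\delta=n^{-2}$ and apply the Borel–Cantelli lemma.

(b) The set $Y(r,t)$ is empty for $t>1$. Suppose $r$ is at least the diameter of the support, and let $c$ be a point of the support. For $z'$ on the segment from $z$ to $c$, the ball $B(z',r)$ contains $B(z,r)\cap B(c,r)$, and hence has at least the mass of $B(z,r)$. So $Y(r,t)$ is empty or star-shaped. Thus $W_n$ vanishes for $y<0$ and for $x\ge C'/\log n$, with a constant $C'$. Also $T_{\mathcal B}$ vanishes for $y\le0$ and for $x\ge0$. Now apply (I2) twice. ∎

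It remains to study the deterministic modules $W_n$.

## 4 Proof of Theorem 1

The mass of a ball need not be a definable function of its center and radius. Already for subanalytic sets, volumes involve logarithms [14]. We replace the volume by an iterated weak $L^1$ norm, which stays in the given structure. For a related notion of size in o-minimal fields, see [20].

**Lemma 7.** *There is a function $\omega$ on the definable subsets of $[0,1]^N$ that is monotone under inclusion, is definable along every definable family, and satisfies*
$$\omega(S)\le\operatorname{Vol}(S)\le\Lambda^{N-1}\big(\omega(S)+e^{-\Lambda}\big)\qquad\text{for all }\Lambda\ge2.$$

*Proof.* For $N=1$, let $\omega$ be the length. It is definable along families because, by cell decomposition, the fibers consist of a bounded number of points and intervals with definable endpoints.

For $N>1$, let $S_u$ be the slice of $S$ with first coordinate $u$, put $f(u)=\omega(S_u)\in[0,1]$, and define
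$$\omega(S)=\sup_{\lambda>0}\ \lambda\cdot\operatorname{length}\{u:f(u)\ge\lambda\}.$$
Monotonicity and definability follow by induction. Markov's inequality gives $\omega(S)\le\int f\le\operatorname{Vol}(S)$. Conversely,
$$\int_0^1 f=\int_0^1\operatorname{length}\{f\ge\lambda\}\,d\lambda\le e^{-\Lambda}+\int_{e^{-\Lambda}}^1\frac{\omega(S)}{\lambda}\,d\lambda=e^{-\Lambda}+\Lambda\,\omega(S).$$
Integrating the inductive bound over $u$ yields $\operatorname{Vol}(S)\le\Lambda^{N-2}(\Lambda\,\omega(S)+2e^{-\Lambda})$, which implies the claim. ∎

The next lemma is where two parameters become one. We order pairs by $(r,t)\preceq(r',t')$ if $r\le r'$ and $t\ge t'$.

**Lemma 8.** *Let $Z(r,t)\subseteq\mathbb R^d$, for $r,t>0$, be a definable family that is increasing for $\preceq$. There are $r_0,t_0\in(0,1]$ and finitely many continuous increasing definable functions $(0,r_0)\to(0,t_0)$, with disjoint graphs and limit $0$ at $0$, that have the following property.*

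*Number their graphs and the bands between them in $\Omega=(0,r_0)\times(0,t_0)$ as $\Omega_1,\dots,\Omega_h$, from large $t$ to small $t$. Let $\iota(p)$ be the index of the cell containing $p$. Then there is a sequence $F=(F_1\to\dots\to F_h)$ of finite-dimensional vector spaces such that $H(Z)\cong F\circ\iota$ as modules over $\Omega$.*

*Proof.* Let $E=\{(z,r,t):z\in Z(r,t)\}$. By the triviality theorem [15, Chapter 9], the quadrant has a finite definable partition such that $E$ is a product over each part. Refine it to a cell decomposition. Over a small interval $(0,r_0)$, the cells are bounded by finitely many continuous monotone functions of $r$.

Choose $t_0$ below every nonzero limit of these functions at $0$. Shrink $r_0$ so that the functions with nonzero limit stay above $t_0$ and the positive functions with limit $0$ stay below it. The latter are increasing, and they define the cells $\Omega_i$. Each cell is contractible. Each union $\Omega_1\cup\dots\cup\Omega_i$ is a down-set of $\Omega$, because its boundary curve is increasing.

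Let $E_i$ be the part of $E$ over $\Omega_1\cup\dots\cup\Omega_i$, and put $F_i=H(E_i)$. This space is finite-dimensional by the triangulation theorem. We claim that for $p\in\Omega_i$ the map
$$e_p:Z(p)\to E_i,\qquad z\mapsto(z,p),$$
is a homotopy equivalence.

Let $E'$ be the part of $E$ over $\Omega_i$. The inclusion of $Z(p)$ into $E'$ is a homotopy equivalence, since $E'$ is a product over a contractible base. Next choose a continuous function $\chi$ on $(0,r_0)$ with graph in $\Omega_i$, and move $t$ linearly to $\min(t,\chi(r))$. Decreasing $t$ enlarges $Z(r,t)$, so this is a homotopy inside $E_i$. It preserves $E'$ and ends in $E'$. Hence $E'\hookrightarrow E_i$ is a homotopy equivalence as well, which proves the claim.

Finally, let $p\preceq p'$ with $p'\in\Omega_j$. Then $Z(p)\times[p,p']\subseteq E_j$. So $e_p$ and the restriction of $e_{p'}$ to $Z(p)$ are homotopic in $E_j$. The isomorphisms $H(e_p)$ therefore commute with the structure maps. ∎

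*Proof of Theorem 1.* Define
$$Z(r,t)=\{z:\omega(g^{-1}(B(z,r)))\ge t\}.$$
This is an increasing definable family. Apply Lemma 7 with $\Lambda=2\log n$. For large $n$ and all $t\ge1/n$, it gives
$$Z(r,t)\subseteq Y(r,t/C),\qquad Y(r,t)\subseteq Z\big(r,\,t/(2C\Lambda^{N-1})\big).$$
So $W_n$ and the rescaled homology of $Z$ are $O(\log\log n/\log n)$-interleaved on $\{y\le1\}$.

Apply Lemma 8 to $Z$, and write $\iota_n(x,y)=\iota(n^x,n^{-y})$. By Lemma 6 and (I1), almost surely
$$d_\infty\big(V_n,(F\circ\iota_n)|_{\Omega^n}\big)=O(\log\log n/\log n).\tag{2}$$

For $2\le i\le h$, the set $\{\iota\ge i\}$ has the form $\{t\le\phi_i(r)\}$ or $\{t<\phi_i(r)\}$, where $\phi_i$ is one of the curves. The function $r\phi_i'(r)/\phi_i(r)$ is definable near $0$, so it has a limit $\alpha_i\in[0,\infty]$. By l'Hôpital's rule,
$$\log\phi_i(r)/\log r\to\alpha_i\qquad(r\to0).$$
With $\alpha_1=0$ and $\alpha_{h+1}=\infty$, the sequence $(\alpha_i)$ is non-decreasing.

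Decompose $F$ into intervals $[i,j)$ with $1\le i<j\le h+1$. Let $\mathcal B(\mu)$ consist of the corresponding intervals $[\alpha_i,\alpha_j)$, omitting the empty ones. On $\Omega^n$ we then have
$$T_{\mathcal B(\mu)}\cong F\circ\iota_\infty,\qquad\iota_\infty(x,y)=\max\{i:\alpha_i\le y/|x|\}.$$

Fix $A<\infty$ and $\varepsilon>0$, and let $R=\Omega^n\cap\{x\ge-A\}$. We claim that for large $n$,
$$\iota_n(p)\le\iota_\infty(p+\varepsilon)\quad\text{and}\quad\iota_\infty(p)\le\iota_n(p+\varepsilon)\qquad\text{whenever }p,\,p+\varepsilon\in R.\tag{3}$$
Fix $i\ge2$. The boundary of $\{\iota_n\ge i\}$ is the graph of the decreasing function $\Phi_n(x)=-\log\phi_i(n^x)/\log n$. There are two cases.

- Suppose $\alpha_i<\infty$. For every $\eta>0$ there is a constant $C_\eta$ with $|\log\phi_i(r)-\alpha_i\log r|\le\eta|\log r|+C_\eta$ on $(0,r_0)$. Hence $\Phi_n(x)$ differs from $\alpha_i|x|$ by at most $\eta A+C_\eta/\log n$ on $R$. This is less than $\varepsilon$ for small $\eta$ and large $n$. So if $p$ lies in one of the sets $\{\iota_n\ge i\}$ and $\{\iota_\infty\ge i\}$, then $p+\varepsilon$ lies in the other.
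- Suppose $\alpha_i=\infty$. Then $\{\iota_\infty\ge i\}$ is empty, and $\Phi_n(-\varepsilon)>1$ for large $n$. So every $p\in R$ with $\iota_n(p)\ge i$ has $x>-\varepsilon$, and $p+\varepsilon\notin R$.

This proves (3). The maps of $F$ now give an $\varepsilon$-interleaving of $F\circ\iota_n$ and $F\circ\iota_\infty$ on $R$. Together with (2), (I1) and Lemma 6(b), this shows $d_A(V_n,T_{\mathcal B(\mu)})\to0$.

If $\mu$ is subanalytic, then so is each $\phi_i$. Hence $\phi_i(r)$ is asymptotic to $c_ir^{\alpha_i}$ with $c_i>0$ and $\alpha_i$ rational [16]. In that case $\Phi_n(x)-\alpha_i|x|=O(1/\log n)$ uniformly in $x$. So (3) holds with $A=\infty$ and $\varepsilon=O(1/\log n)$, and (2) gives the stated rate. ∎

The rate cannot be improved in general. As in [2], the reason is that a large sample contains isolated copies of small configurations.

**Proposition 9.** *For i.i.d. uniform points in $[0,1]^d$ and homology in degree zero, the limit is $0$. With probability tending to one, $d_\infty(V_n,0)\ge(\frac14-o(1))\log\log n/\log n$.*

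*Proof.* The limit is $0$ by Theorem 2(a). Put $k=\lfloor\sqrt{\log n}\rfloor$ and $\rho=n^{-1/d}$, and pack $(1-o(1))n$ cubes of side $\rho$ into the unit cube. Call a cube good if it contains exactly $k$ points, all in its central subcube of side $\rho/k$.

In a Poisson sample of intensity $n$, the cubes are good independently, each with probability $e^{-1}k^{-dk}/k!=n^{-o(1)}$. So there are two good cubes, except with probability $\exp(-n^{1-o(1)})$. Conditioning on exactly $n$ points multiplies this probability by at most $O(\sqrt n)$.

Both clusters are present at the parameters $(\sqrt d\rho/k,\,k)$. For $k>5$, they still lie in different components at $(\rho/5,\,5\sqrt d)$. So a diagonal structure map of length $\log(k/(5\sqrt d))/\log n$ is nonzero. The distance to $0$ is at least half of this length. ∎

## 5 Proof of Theorem 2

*Proof of (a).* Put $X_0=\emptyset$, $r_0=\min(\tau,1)$, $t_0=1$, $a=\min(1,a_1,\dots,a_h)$ and $b=1+\sum_ib_i$. For $r<r_0$, let $j(r,t)$ be the number of indices $i$ with $t\le r^{m_i}$. On $\Omega^n$, the module $T_{\mathcal B(\mu)}$ is $H(X_{j(r,t)})$, where $r=n^x$ and $t=n^{-y}$.

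The lower bound on the masses gives
$$X_{j(r,t)}\subseteq Y(r,at),\qquad\text{and hence}\qquad X_{j(r,t)}^{\,r}\subseteq Y(2r,at).\tag{4}$$
Let $j'=j(r,t/b)$. An $r$-ball that misses $X_{j'}$ has mass at most $\sum_{i>j'}b_ir^{m_i}<t$. Therefore
$$Y(r,t)\subseteq X_{j'}^{\,r}.\tag{5}$$
We identify $H(X_j^r)$ with $H(X_j)$ by inclusion. Then (4) and (5) give natural maps in both directions between $T_{\mathcal B(\mu)}$ and $W_n$, with shift $\log(2b/a)/\log n$.

The composition that starts in $T_{\mathcal B(\mu)}$ is a structure map, since all maps are induced by inclusions. The composition that starts in $W_n$ is a structure map by the second inclusion in (4). So the two modules are $O(1/\log n)$-interleaved on $\Omega^n$, and Lemma 6 finishes the proof. ∎

*Proof of (b).* We work on the event of Lemma 5. Let $(r,k)\in\Sigma_j$. The upper bound on $k$ gives $X_j\subseteq Y(r/3,3k/n)$. The lower bound gives $Y(8r,k/(8n))\subseteq X_j^{8r}$. Thus
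$$X_j\subseteq P_{r,k}^{\,r}\subseteq P_{r,k}^{\,2r}\subseteq X_j^{8r}.$$
With (1), we obtain maps
$$H(X_j)\to V(r,k)\to H(X_j^{8r})\cong H(X_j)\tag{6}$$
whose composition is the identity.

Suppose $(r,k)\in\Sigma_i$ and $(r',k')\in\Sigma_j$, with $r\le r'$ and $k\ge k'$. Then $i\le j$, since otherwise $k'>8nb_i(8r')^{m_i}\ge na_i(r/3)^{m_i}>k$. So the regions are disjoint, and the maps in (6) are natural on their union. They split off $V^{\rm sig}$, and $V^{\rm noise}$ is the kernel of the second map.

Finally, $X_j^{8r}\subseteq P_{r,k}^{\,9r}\subseteq P_{9r,k}^{\,9r}$. So the structure map $V(r,k)\to V(9r,k)$ factors through $H(X_j^{8r})$, and it kills this kernel. ∎

*Proof of Corollary 4.* The line $y=1+x$ has slope one, so an $\varepsilon$-interleaving restricts to an $\varepsilon$-interleaving on it. On this line, $V_n$ is the module of the corollary, and it vanishes for $x<-1$. Up to endpoints, the triangle of $[\alpha,\beta)$ meets the line in $-1/(1+\alpha)\le x<-1/(1+\beta)$. The algebraic stability theorem [12] thus bounds the bottleneck distance by $d_1(V_n,T_{\mathcal B(\mu)})$.

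In the subanalytic and layered cases, unmatched bars therefore have length $O(\log\log n/\log n)$. The bars matched with $\mathcal B(\mu)$ have length bounded away from zero. The threshold in the corollary is the length $1/\sqrt{\log n}$, which eventually lies between the two. ∎

## 6 Proof of Theorem 3

Let $T$ be as in the theorem, and let $O=\{x<0,\ 0<y<1\}$. By Lemma 6(a), $d_A(W_n,T)\to0$ for all finite $A$. By Lemma 6(b), (I1) and (I2), we have $d_A(T,T|_O)=0$. We write $p\ll q$ if both coordinates increase strictly, and $\operatorname{rk}(p,q)$ for the rank of $T_p\to T_q$.

**Lemma 10.** *The rank $\operatorname{rk}(p,q)$ is finite for $p\ll q$. If $p'\ll p\le q\ll q'$ lie in $O$, and $\lambda>0$ is such that $\lambda p,\lambda q\in O$, then*
$$\operatorname{rk}(p',q')\le\operatorname{rk}(\lambda p,\lambda q).\tag{7}$$

*Proof.* For $p\ll q$, the map $T_p\to T_q$ factors through a value of $V_n$, for a suitable large sample. So its rank is finite.

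Let $\rho$ be the rank function of the module $(x,y)\mapsto H(Y(e^x,e^{-y}))$. On $O$, the ranks of $W_n$ are $\rho(Lp,Lq)$ with $L=\log n$. Choose integers $n'=n'(n)$ such that $L'=\log n'$ satisfies $\lambda L'/L\to1$. Choose points $p'\ll p_1\ll p_2\ll p$ and $q\ll q_2\ll q_1\ll q'$ with $\lambda q_2\in O$. For large $n$,
$$\operatorname{rk}(p',q')\le\rho(Lp_1,Lq_1)\le\rho(L'\lambda p_2,L'\lambda q_2)\le\operatorname{rk}(\lambda p,\lambda q).$$
The outer inequalities come from the interleavings of $T$ with $W_n$ and $W_{n'}$. The middle one is the monotonicity of ranks. ∎

We now pass to the coordinates $u=-\log|x|$ and $v=\log y$. They preserve the order and turn $O$ into the half-plane $\{v<0\}$. Dilations become translations in the direction $(-1,1)$. The function $\sigma=u+v$ is the logarithm of the slope $y/|x|$. In the next lemma, all shifts refer to these coordinates.

**Lemma 11.** *For every $\varepsilon>0$ there is a one-parameter module $F$ such that $T$ and $F\circ\sigma$ are $2\varepsilon$-interleaved on $\{v<-2\varepsilon\}$.*

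*Proof.* On $\{v<-\varepsilon\}$, consider the module
$$U_p=\operatorname{im}(T_{p-\varepsilon}\to T_{p+\varepsilon}),$$
which has finite-dimensional values. Call a real number *regular* if every point with this value of $\sigma$ has a neighborhood in which all structure maps of $U$ are isomorphisms. Call a point $p$ regular if $\sigma(p)$ is regular.

*Step 1: the irregular numbers form a locally finite set.* Fix a point $c$ with $v<-2\varepsilon$. Let $I$ be the image of $T_{c-\varepsilon/2}\to T_c$, which is finite-dimensional. For $|s|,|s'|<\varepsilon/2$, the rank $\operatorname{rk}(c-\varepsilon+s,\,c+\varepsilon+s')$ is determined by two subspaces of $I$. These are the image of $T_{c-\varepsilon+s}$ and the kernel of $I\to T_{c+\varepsilon+s'}$.

Both subspaces increase with their parameter, so they jump only finitely often. Hence, for all but finitely many $s$, the point $p_0=c+s$ satisfies
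$$\operatorname{rk}(p_0-\varepsilon-\eta,\ p_0+\varepsilon+\eta)=\operatorname{rk}(p_0-\varepsilon+\eta,\ p_0+\varepsilon-\eta)$$
for all small $\eta>0$.

Let $p$ be any point of the domain of $U$ with $\sigma(p)=\sigma(p_0)$. For small $\eta$, two applications of (7) show that the same equality holds for $p$, with $\eta/2$ in place of $\eta$. Now let $p'\le p''$ be within $\eta/2$ of $p$. The dimensions of $U_{p'}$ and $U_{p''}$, and the rank $\operatorname{rk}(p'-\varepsilon,p''+\varepsilon)$ of the map between them, all lie between these two equal ranks. So this map is an isomorphism, and $\sigma(p_0)$ is regular. As $\sigma(c)$ was arbitrary, Step 1 follows.

*Step 2: transport along regular lines.* Let $p,p'$ be regular with $\sigma(p)=\sigma(p')$. Subdivide the segment between them so finely that the bounding square of each piece lies in a neighborhood as above. For consecutive points $a,b$, the maps $U_a\to U_{a\vee b}\leftarrow U_b$ are isomorphisms. Composing them gives an isomorphism $\theta_{p,p'}:U_p\to U_{p'}$. Write $U(p,q)$ for the structure maps of $U$. The transport has three properties.

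1. It does not change when the subdivision is refined, because the refined zigzag between $a$ and $b$ lies below $a\vee b$. So it is well defined, and $\theta_{p',p''}\theta_{p,p'}=\theta_{p,p''}$.
2. If $q\ge p$ and $q\ge p'$, then $U(p',q)\,\theta_{p,p'}=U(p,q)$, because the whole zigzag lies below $q$.
3. It commutes with the structure map between regular points $p\le q$ when both are translated by the same vector. To see this, use a common subdivision.

*Step 3: descent to one parameter.* For regular $p$, let $\bar p$ be the point on the line $v=-2\varepsilon$ with $\sigma(\bar p)=\sigma(p)$, and put $F_{\sigma(p)}=U_{\bar p}$. Let $p\le q$ be regular. Let $p'$ have the same $\sigma$ as $p$ and the same $v$ as $q$, so that $p'\le q$. Properties 2, 3 and 1 give
$$\theta_{q,\bar q}\,U(p,q)=\theta_{q,\bar q}\,U(p',q)\,\theta_{p,p'}=U(\bar p,\bar q)\,\theta_{p',\bar p}\,\theta_{p,p'}=U(\bar p,\bar q)\,\theta_{p,\bar p}.$$
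So $U\cong F\circ\sigma$ on the regular points.

The module $F$ is constant between consecutive irregular numbers, and we extend it to them by right-continuity. Then $F_{\sigma(p)}\cong U_{p+\eta}$ naturally, for every $p$ and all small $\eta>0$. The structure maps of $T$ give maps $T_p\to U_{p+2\varepsilon+\eta}$ and $U_{p+\eta}\to T_{p+2\varepsilon}$, and these form the interleaving. ∎

*Proof of Theorem 3.* We return to the coordinates $(x,y)$ and fix $A<\infty$. For $p\in O$, put $s(p)=x/(|x|+y)\in(-1,0)$, which is an increasing function of the slope. For a module $F$ over $(-1,0)$, let $F^\triangle$ be $F\circ s$ on $O$ and zero elsewhere.

The shift in Lemma 11 is $(x,y)\mapsto(xe^{-2\varepsilon},ye^{2\varepsilon})$. For $x\ge-A$, it is dominated by the additive shift by $(A+1)(e^{2\varepsilon}-1)$. By (I1) and (I2), $T$ is therefore a $d_A$-limit of modules of the form $F^\triangle$.

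Whenever $p,p+\varepsilon\in O$, we have $s(p+\varepsilon)=s(p)+\varepsilon/(|x|+y)$. Hence
$$d_A(F^\triangle,G^\triangle)\le(A+1)\,d(F,G),\tag{8}$$
where $d$ is the interleaving distance of one-parameter modules, extended by zero to $\mathbb R$.

Let $G$ be the restriction of $T$ to the segment $\{(s,1+s):-1<s<0\}$. The restriction of $F^\triangle$ to this segment is $F$, so $d(F,G)\le d_A(T,F^\triangle)$. By (8),
$$d_A(T,G^\triangle)\le(A+2)\,d_A(T,F^\triangle)$$
for every $F$. Thus $d_A(T,G^\triangle)=0$.

By Lemma 10, the structure maps of $G$ between distinct points have finite rank. Such a module is at distance zero from a direct sum of interval modules [25]. Changing the type of their endpoints preserves this, and by (8) the resulting sum of triangles is at distance zero from $T$. It does not depend on $A$. ∎

The existence of a limit does require an assumption. By Lemma 10, convergence forces the ranks of $W_n$ between fixed points $p\ll q$ to stay bounded. For the Cantor measure, they are unbounded in degree zero at slopes above its dimension.

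## 7 Discussion and outlook

**Sample sizes.** Convergence is logarithmically slow, and Proposition 9 shows that this is unavoidable in general. For a given sample size, Theorem 2(b) is the more useful statement. We have not optimized its constants. Neither they nor the threshold $K$ depend on the ambient dimension, except through the masses of balls.

**Scope.** By Lemma 6(a), adding $n^{o(1)}$ arbitrary points does not change the limit. The $c$-degree-Čech bifiltrations of [18] and the multicover bifiltration have the same limit as well, since they differ from degree-Čech by constant factors in the radius.

The logarithmic scale also discards information. Features caused by a constant contrast in density, as in Rolle's annulus [22], shrink to nothing. Theorem 3 says that, for a fixed distribution with a limit, the phenomena that need two parameters live at such finer scales.

**Further work.** Our proofs use that $\mu$ does not depend on $n$. If the weights of the strata or the width of an additive noise decay like powers of $n$, the boundary lines need not meet in one point, and the dilation symmetry is lost. We expect polyhedral limits in that case, and it would be interesting to know which modules occur. A second question is the geometric meaning of exponents such as $3/2$ in the example of Section 2, which are not the dimension of any stratum.

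## Appendix A: Degree concentration

*Proof of Lemma 5.* Let $z_1,\dots,z_n$ be the random points. We use the Chernoff bounds for a sum $X$ of independent Bernoulli variables:

- if $\mathbb EX\ge2j$, then $\Pr(X<j)\le e^{-j/4}$;
- if $\mathbb EX\le j/4$, then $\Pr(X\ge j)\le(e/4)^j\le e^{-j/4}$.

Fix an integer $j$ with $K/2\le j\le n$. We show that each of the following statements fails with probability at most $ne^{-j/4}$.

**(A)** *If $\mu(B(z,s))\ge2j/n$, then $B(z,3s)$ contains at least $j$ of the random points.*

We use a greedy selection similar to that of [9]. Fix $\eta>0$. Choose balls $B_1,B_2,\dots$ of mass at least $2j/n$, each disjoint from its predecessors, with radius within $\eta$ of the infimum subject to these conditions. The process stops after at most $n$ steps.

Every ball $B(z,s)$ of mass at least $2j/n$ meets one of the chosen balls. The first one that it meets has radius at most $s+\eta$, and so lies in $B(z,3s+2\eta)$. Except with probability $ne^{-j/4}$, every chosen ball contains at least $j$ random points. This bound does not depend on $\eta$. Since the sample is finite and balls are closed, letting $\eta\to0$ gives (A).

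**(B)** *If $B(z_i,s)$ contains at least $j$ random points with indices other than $i$, then $\mu(B(z_i,s))\ge j/(4n)$.*

Condition on $z_i$. The balls around $z_i$ of mass less than $j/(4n)$ are nested, so their union has mass at most $j/(4n)$. It contains $j$ of the other points with probability at most $e^{-j/4}$. A union bound over $i$ gives (B).

Summing over $j$, both statements hold for all $j$ except with probability $2n^2e^{-K/8}\le\delta$. Assume that they do, and let $k\ge K$.

Let $z\in Y(r/3,3k/n)$. Since $3k\ge2\lceil k\rceil$, statement (A) shows that $B(z,r)$ contains at least $k$ points of $P$. Each of them belongs to $P_{r,k}$, so $z\in P_{r,k}^{\,r}$.

Now let $z\in P_{r,k}^{\,2r}$, and choose $z'\in P_{r,k}$ within distance $2r$ of $z$. The ball $B(z',2r)$ contains at least $k-\ell\ge k/2+1$ random points. Let $z_i$ be one of them. Then $B(z_i,4r)$ contains at least $\lceil k/2\rceil$ others, so it has mass at least $k/(8n)$ by (B). This ball lies in $B(z,8r)$, and therefore $z\in Y(8r,k/(8n))$. ∎
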